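\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\AoII}{\mathrm{AoII}}
\newcommand{\push}{\mathrm{push}}
\newcommand{\pull}{\mathrm{pull}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Constant-Factor Push--Pull Duality for AoII\\ When the Channel Keeps Pace with a Markov Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The age of incorrect information (AoII) of a continuous time Markov chain (CTMC) can be controlled by a sensor that pushes updates or by a monitor that pulls them. For general sources, these two problems have been treated separately and solved numerically. We show that they are dual up to constant factors. The source is any known finite irreducible CTMC. Transmissions are exponential with rate $\mu$ and are preempted when the source jumps. The estimate changes only at receptions, where a pulling monitor may choose it freely. For every $\lambda\le\mu$, the least AoII under Poisson pulling at rate $\lambda$ is within a constant factor of $\inf_R\{A_{\push}(R)+R/\lambda^2\}$, where $A_{\push}(R)$ is the least AoII of a push policy with sampling rate at most $R$. The constants depend only on the ratio $\kappa$ of the largest jump rate to $\mu$. In particular, they do not depend on the number of states. The proof gives explicit formulas, accurate up to such constants, for the optimum AoII plus sampling cost of both architectures in terms of the resolvent of the generator. It also gives policies that attain these formulas. The push policy is within a factor $68(1+\kappa)$ of the optimum and needs one matrix inversion. Finally, we obtain a cube-root law, with sharp exponent, for the loss incurred by pulling instead of pushing.
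\end{abstract}

\section{Introduction}

A remote monitor that tracks a random source has to trade the quality of its estimate against the number of samples it consumes. Freshness metrics make this trade-off quantitative \cite{yates}. Among them, the age of incorrect information (AoII) \cite{maatouk} is the time since the estimate last agreed with the source. It can be reset by an update, and also by a spontaneous return of the source to the estimated value. The best achievable AoII therefore depends on the recurrence structure of the whole source.

For continuous time Markov chain (CTMC) sources, Cosandal, Akar and Ulukus \cite{source} modeled two architectures. In the push-based one the sensor decides when to transmit, and in the pull-based one the monitor does. They evaluated given policies of each type, and found numerically that good push and pull policies look quite different. The two problems have since been studied separately. In \cite{multi}, the optimum push policy is shown to use $N(N-1)$ thresholds for a source with $N$ states, and these are computed through a semi-Markov decision process. Cheaper policies are shown there to be optimum for binary or symmetric sources, and are otherwise assessed numerically. A discrete time problem with retransmissions is solved in \cite{harq}. Pull-based AoII minimization for general discrete time sources is treated by belief and semi-Markov decision processes in \cite{belief,pull26,zanni}. For binary freshness, the performance of Poisson pulling is expressed through the resolvent in \cite{akar}, and estimators other than the last sample are studied in \cite{structured}. Less is known about how the architectures compare. Pushing dominates pulling in the remote control of finite Markov processes \cite{talli}, and signal-aware sampling of a Wiener process gains a factor of three in mean square error when there is no delay \cite{astrom,sun}. To our knowledge, there is no formula for the optimum AoII of a general CTMC in either architecture, even up to constants, and no result that determines one optimum from the other.

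This paper gives both. We use the channel of \cite{source}, which has exponential service with rate $\mu$ and preempts a transmission when the source jumps. The estimate changes only at receptions. A pushing sensor sends its current state, which the monitor adopts, whereas a pulling monitor may choose any estimate when it receives a sample. Let $\bm Q$ be the generator of the source, $\bm\pi$ its stationary distribution, and $\kappa$ its largest jump rate divided by $\mu$. The numerical examples of \cite{source} have $\kappa\le1$. We write $\asymp$ for equality up to factors that depend only on $\kappa$ and remain bounded when $\kappa$ does. The central quantity is
\begin{align}
\Psi(\lambda)=\frac1\lambda\bigg(1-\sum_x\pi_x\max_y\frac{(\bm G^2)_{xy}}{G_{yy}}\bigg),\qquad \bm G=\lambda(\lambda\bm I-\bm Q)^{-1}. \label{eq:Psi}
\end{align}
Let $A_{\push}(R)$ be the least AoII of a push policy with sampling rate at most $R$, and let $A_{\pull}(\lambda)$ be the least AoII under Poisson requests at rate $\lambda$. We prove that
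\begin{align}
A_{\pull}(\lambda)\;\asymp\;\Psi(\lambda)\;\asymp\;\inf_{R\ge0}\Big\{A_{\push}(R)+\frac{R}{\lambda^2}\Big\},\qquad 0<\lambda\le\mu. \label{eq:dual}
\end{align}
Thus the pull curve is, up to constants, the Legendre transform of the optimum push curve.

The harder direction is to turn a Poisson sampler with small AoII into a push policy that rarely transmits. The sampler may choose a different estimate at every sample, so it cannot simply be imitated. The key fact is that if a Markov chain keeps returning to some state, then its distribution varies slowly in time. This lets the sensor maintain a good target state that seldom changes. The fact is a minorization of the kind familiar from regeneration theory \cite{nummelin}. Following a slowly varying distribution with few switches is a standard device in online algorithms \cite{blum,kalai}.

In the setting above, the contributions are the following. i) We determine the optimum AoII plus sampling cost of pushing up to a factor $68(1+\kappa)$, with a policy computed in $O(N^3)$ operations (Theorem~\ref{thm:push}). ii) We prove the duality \eqref{eq:dual} (Theorem~\ref{thm:dual}). iii) We determine the optimum over all pull policies up to constants depending on $\kappa$, and attain it with state-dependent Poisson requests whose rates solve separate scalar equations (Theorem~\ref{thm:pull}). iv) We bound the pull optimum by the push optimum plus a cube-root term (Corollary~\ref{cor:cube}). Examples show that this exponent and the linear dependence on $\kappa$ in Theorem~\ref{thm:push} are sharp. They also show that \eqref{eq:dual} can fail if the source is not Markov, or if the pulling monitor must display its last sample.

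\section{Preliminaries}\label{sec:prel}

Let $X(t)$ be an irreducible CTMC on $\{1,\dots,N\}$, $N\ge2$, with generator $\bm Q=\{q_{xz}\}$, jump rates $\sigma_x=-q_{xx}$, and stationary distribution $\bm\pi$. Let $\zeta\sim\mathrm{Exp}(\lambda)$ be independent of $X$. The matrix $\bm G$ in \eqref{eq:Psi} has the positive entries $G_{xz}=\Prob_x(X(\zeta)=z)$, and
\begin{align}
\bm\pi\bm G=\bm\pi,\qquad \bm G\bm Q=\lambda(\bm G-\bm I). \label{eq:GQ}
\end{align}
Let $T_y=\inf\{t\ge0:X(t)=y\}$ and $\phi_y(x)=\E_x[e^{-\lambda T_y}]$. By the strong Markov property,
\begin{align}
G_{xz}\ge\phi_y(x)G_{yz},\qquad\text{with equality for }z=y. \label{eq:minor}
\end{align}
The AoII of the constant estimate $y$, started from age zero, is
\begin{align}
a_y(t)=t-\sup\big(\{0\}\cup\{s\le t:X(s)=y\}\big).
\end{align}
We define
\begin{align}
v_\lambda(x,y)=\E_x[a_y(\zeta)]=\lambda\,\E_x\int_0^\zeta a_y(t)\dd t,\qquad \psi_\lambda(x)=\min_y v_\lambda(x,y).
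\end{align}
Part (a) of the next lemma shows that $\Psi(\lambda)=\sum_x\pi_x\psi_\lambda(x)$.

\begin{lemma}\label{lem:res}
Fix $\lambda$ and $y$. Write $\phi=\phi_y$, $\delta(x)=\lambda v_\lambda(x,y)$ and $m=\delta(y)$. The following hold at every state $x$.
\begin{enumerate}
\item[(a)] $\delta=1-\bm G\phi$, that is, $\lambda v_\lambda(x,y)=1-(\bm G^2)_{xy}/G_{yy}$.
\item[(b)] $m\le2\delta$, and $1-\bm G^j\phi\le j\delta$ for all $j\ge1$.
\item[(c)] $\sum_z\big((\bm G^3)_{xz}-(\bm G^2)_{xz}\big)^+\le2\delta(x)$.
\item[(d)] Let $\tilde v_\lambda(x,y)=(1-\phi(x)+m)/\lambda$. Then $v_{\lambda'}(x,y)\le\tilde v_\lambda(x,y)$ for all $\lambda'\ge\lambda$, and $\bm G\tilde v_\lambda(\cdot,y)\le3v_\lambda(\cdot,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\zeta'$ be an independent copy of $\zeta$. Then $1-(\bm G\phi)(x)$ is the probability that $X$ avoids $y$ on $[\zeta,\zeta+\zeta']$. This equals
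\begin{align*}
\int_0^\infty\lambda^2e^{-\lambda t}\int_0^t\Prob_x(X\text{ avoids }y\text{ on }[s,t])\dd s\dd t=\int_0^\infty\lambda^2e^{-\lambda t}\,\E_x[a_y(t)]\dd t=\delta(x).
\end{align*}
The matrix form follows from the equality in \eqref{eq:minor}.

(b) Splitting according to whether $\zeta<T_y$ gives $\delta(x)=\E_x[1-(1+\lambda T_y)e^{-\lambda T_y}]+m\phi(x)$. Since $1+s\le e^s$ for real $s$,
\begin{align}
(1-m)\phi(x)\le1-\delta(x)=\E_x\big[(1-m+\lambda T_y)e^{-\lambda T_y}\big]\le e^{-m}\le\frac1{1+m}. \label{eq:sandwich}
\end{align}
We have $m\le1$ because $a_y(\zeta)\le\zeta$. The upper bound therefore gives $m\le2\delta$ and $(1-\delta)m\le\delta$. By (a), the lower bound says that $\bm G\phi\ge(1-m)\phi$. Hence
\begin{align*}
\bm G^j\phi\ge(1-m)^{j-1}\bm G\phi\ge\big(1-(j-1)m\big)(1-\delta)\ge1-j\delta.
\end{align*}

(c) By \eqref{eq:minor} and (b), $(\bm G^{j+1})_{xz}\ge(\bm G^j\phi)(x)\,G_{yz}\ge(1-2\delta(x))G_{yz}$ for $j=1,2$. So the $z$th summand is at most $(\bm G^3)_{xz}-(1-2\delta(x))G_{yz}$, and these bounds add up to $2\delta(x)$.

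(d) The lower bound in \eqref{eq:sandwich} gives $v_\lambda\le\tilde v_\lambda$. For the first claim it remains to check that $\tilde v_\lambda(x,y)=\E_x[\min(T_y,\zeta)]+v_\lambda(y,y)$ is nonincreasing in $\lambda$. This is clear for the first term. By decomposing at the last exit from $y$, the law of $a_y(\zeta)$ under $\Prob_y$ is $G_{yy}e^{-\lambda s}\eta(\mathrm ds)$. Here $\eta$ is a unit mass at zero plus $\sum_{z\ne y}q_{yz}\Prob_z(T_y>s)\dd s$, which does not depend on $\lambda$. The derivative in $\lambda$ of the mean of such a law is minus its variance, so the second term is also nonincreasing. Finally, $\bm G\tilde v_\lambda=(\delta+m)/\lambda\le3v_\lambda$ by (a) and (b).
\end{proof}

The next lemma replaces a random horizon, which may depend on the source, by a fixed one.

\begin{lemma}\label{lem:hor}
Let $H>0$ and $K\ge1$. Let $D$ be a stopping time of a filtration $(\F_t)$ in which $X$ is Markov, such that $\E[(D-\tau)^+\mid\F_\tau]\le KH$ for every finite stopping time $\tau$. Then $\E_x[D^2]\le2K^2H^2$ and
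\begin{align}
\E_x\int_0^Da_y(t)\dd t\le224K^3\,\E_x\int_0^Ha_y(t)\dd t. \label{eq:hor}
\end{align}
\end{lemma}

\begin{proof}
By Kac's moment argument,
\begin{align*}
\E\big[((D-\tau)^+)^2\mid\F_\tau\big]=2\int_0^\infty\E[(D-\tau-s)^+\mid\F_\tau]\dd s\le2KH\int_0^\infty\Prob(D>\tau+s\mid\F_\tau)\dd s\le2K^2H^2.
\end{align*}
Put $h=H/3$, $b(z)=\E_z[\min(T_y,h)^2]$, $\bar b=\sum_{z\ne y}q_{yz}b(z)$, and $U=\int_0^h\Prob_y(X(t)=y)\dd t$.

Consider a stretch of time away from $y$ that starts in state $z$ and is cut off at $D$. Condition at time $h$ after its start if it is still running. Since $(h+\sqrt2KH)^2\le28K^2h^2$, its expected squared length is at most $28K^2b(z)$, and its expected area is at most $14K^2b(z)$. From any state, the expected time spent at $y$ in a window of length $h$ is at most $U$. The expected time at $y$ before $D$ is therefore at most $U\sum_{j\ge0}\Prob_x(D>jh)\le4KU$. Exits from $y$ to $z$ occur at rate $q_{yz}$, so the left side of \eqref{eq:hor} is at most $56K^3(b(x)+U\bar b)$.

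For the right side, count only the initial stretch and the stretches that start in $[T_y,T_y+h]$, each cut off at length $h$. This gives
\begin{align*}
\E_x\int_0^Ha_y(t)\dd t\ge\tfrac12b(x)+\tfrac12\Prob_x(T_y\le h)\,U\bar b.
\end{align*}
If $\Prob_x(T_y\le h)\ge1/2$, then \eqref{eq:hor} follows. Otherwise the last display is at least $h^2/4$, while the left side of \eqref{eq:hor} is at most $\E_x[D^2]/2\le9K^2h^2$.
\end{proof}

\section{System Model}\label{sec:model}

A sensor observes the CTMC $X(t)$, whose generator is known, and a monitor holds an estimate $\hat X(t)$. We take $X(0)\sim\bm\pi$ and $\hat X(0)=X(0)$, and set
\begin{align}
\AoII(t)=t-\sup\{s\le t:X(s)=\hat X(s)\}.
\end{align}
A transmission carries the current state and counts as one sample. It is received at the next point of a Poisson process $\Pi$ of rate $\mu$, independent of $X$, unless $X$ jumps first, in which case it is preempted. We write
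\begin{align}
\kappa=\max_x\sigma_x/\mu,\qquad k=1+\kappa.
\end{align}
Each transmission is received with conditional probability at least $1/k$.

In the push-based model, the sensor starts transmissions by any causal, possibly randomized, rule. It has instantaneous feedback, and the estimate is the last received sample. This is the model of \cite{multi}, and it includes the threshold policies of \cite{source}.

In the pull-based model, the monitor sends requests that reach the sensor at once. A request starts a transmission if the channel is idle, and is ignored otherwise. The monitor observes receptions only. It chooses its request times, and a new estimate at each reception, from its observations and private randomness. The free choice of estimate extends the pull model of \cite{source}. The estimate stays fixed between receptions. Some restriction of this kind is necessary, since an estimate that cycles rapidly through all states has vanishing AoII without any samples.

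The mean AoII and the sampling rate of a policy are
\begin{align}
A=\limsup_{L\to\infty}\frac1L\,\E\int_0^L\AoII(t)\dd t,\qquad R=\limsup_{L\to\infty}\frac1L\,\E[\text{number of samples in }[0,L]].
\end{align}
The reception rate $r$ is defined in the same way, and $r\le R\le kr$. For a price $c\ge0$ per sample, $J_{\push}(c)$ and $J_{\pull}(c)$ are the infima of $A+cR$ over all policies of the respective type. Let $A_{\push}(R)$ be the infimum of $A$ over push policies with sampling rate at most $R$, so that $J_{\push}(c)=\inf_{R\ge0}\{A_{\push}(R)+cR\}$. Let $A_{\pull}(\lambda)$ be the infimum of $A$ when the requests form an independent Poisson process of rate $\lambda$ and the estimates depend only on the past.

Relations between rates are derived below for expected counts and areas on $[0,L]$. Boundary terms with bounded expectation vanish after division by $L$, and are omitted. The symbol $C_\kappa$ denotes a constant of order at most $(1+\kappa)^5$, which may change from line to line.

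\section{Analytical Method}

We start with a converse that is common to the two models.

\begin{lemma}\label{lem:conv}
Every push or pull policy satisfies $\Psi(\mu)\le A$, and
\begin{align}
\Psi(\lambda)\le A+\frac{3r}{2\lambda^2}\qquad\text{for all }\lambda>0. \label{eq:conv}
\end{align}
\end{lemma}

\begin{proof}
The estimate is constant between successive points of $\Pi$. If such an interval starts in state $x$, its conditional expected AoII area is at least $\psi_\mu(x)/\mu$. These intervals start in state $x$ at rate $\mu\pi_x$, which gives $\Psi(\mu)\le A$.

For \eqref{eq:conv}, rescale time so that $\lambda=1$. Let $\Delta(s)$ be the smaller of $\AoII(s)$ and the time since the last reception. For $t<s$, let
\begin{align*}
\alpha(t,s)=s-\sup\big(\{t\}\cup\{\tau\in[t,s]:X(\tau)=\hat X(t)\}\big)
\end{align*}
be the age obtained by freezing the estimate at time $t$. By the Markov property,
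$\E\int_t^\infty e^{-(s-t)}\alpha(t,s)\dd s=\E[v_1(X(t),\hat X(t))]\ge\Psi(1)$.
Since $\alpha(t,s)\le s-t$, it follows that
\begin{align}
L\Psi(1)-2\le\E\iint_{0<t<s<L}e^{-(s-t)}\alpha(t,s)\dd t\dd s. \label{eq:double}
\end{align}
If there is no reception in $(t,s]$, then $\alpha(t,s)=\min(s-t,\Delta(s))$. Such pairs contribute at most $\int_0^L(1-e^{-\Delta(s)})\dd s$. Otherwise, let $\tau$ be the first reception in $(t,s]$ and let $a=\Delta(\tau^-)$. Then $\alpha(t,s)\le\min(\tau-t,a)+s-\tau$, so all pairs assigned to $\tau$ contribute at most $2-e^{-a}$.

The intervals $(\tau-a,\tau)$ of different receptions are disjoint. On each of them $1-e^{-\Delta}$ integrates to $a-1+e^{-a}$ and $\Delta$ integrates to $a^2/2$. Moreover,
\begin{align*}
(a-1+e^{-a})+(2-e^{-a})=a+1\le\frac{a^2}2+\frac32.
\end{align*}
Outside these intervals we use $1-e^{-\Delta}\le\Delta$. Hence the double integral in \eqref{eq:double} is at most $\int_0^L\Delta(s)\dd s$ plus $3/2$ times the number of receptions.
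\end{proof}

\subsection{Push-Based Sampling}

\begin{theorem}\label{thm:push}
Let $c\ge0$ and $\lambda_c=\min\{\mu,c^{-1/2}\}$, with $\lambda_0=\mu$. For every finite irreducible CTMC,
\begin{align}
\tfrac23\,\Psi(\lambda_c)\le J_{\push}(c)\le45(1+\kappa)\,\Psi(\lambda_c).
\end{align}
The upper bound is attained by a policy that is computed in $O(N^3)$ operations. The lower bound also holds for $J_{\pull}(c)$.
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma~\ref{lem:conv} and $r\le R$. For the upper bound, rescale time so that $\lambda_c=1$. Then $c\le1$ and $\mu\ge1$. Write $\Psi=\Psi(1)$.

\emph{The anchor process.} The sensor maintains a private target state $Y(t)$, called the anchor. Let $f(x)$ minimize $v_1(x,\cdot)$. For each $y$ in the range of $f$, define
\begin{align}
w_y(z)=\sum_{x:f(x)=y}\pi_x(\bm G^3)_{xz},\qquad d_y(z)=(w_y\bm Q)(z)=\sum_{x:f(x)=y}\pi_x(\bm G^3-\bm G^2)_{xz},
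\end{align}
where the last equality uses \eqref{eq:GQ}. We have $w_y>0$ and $\sum_yw_y=\bm\pi$, so $\sum_yd_y=0$. Put $s(z)=\sum_yd_y(z)^+=\sum_yd_y(z)^-$. While $X(t)=z$, the anchor jumps from $y$ to $y'$ at rate
\begin{align}
\frac{d_y(z)^+}{w_y(z)}\cdot\frac{d_{y'}(z)^-}{s(z)},
\end{align}
and it does not jump if $s(z)=0$. Give the pair $(X,Y)$ the law $w_y(z)$. The net probability flow into $(z,y)$ is then $d_y(z)$ from jumps of $X$, and $d_y(z)^--d_y(z)^+=-d_y(z)$ from jumps of $Y$. So this law is stationary, and the sensor draws $Y(0)$ from it, conditionally on $X(0)$. By Lemma~\ref{lem:res}(c), applied to each $x$ with $y=f(x)$, the rate $S$ of anchor jumps satisfies
\begin{align}
S=\sum_{y,z}d_y(z)^+\le\sum_x\pi_x\sum_z\big((\bm G^3-\bm G^2)_{xz}\big)^+\le2\Psi. \label{eq:S}
\end{align}

A \emph{gap} is a maximal open interval on which $Y$ is constant and $X\ne Y$. Let $B(t)$ be the time since the start of the current gap, with $B(t)=0$ outside gaps. Let $\beta$ be the mean of $1-e^{-B(t)}$ over time. If $B(t)>s$, then $X$ avoids $Y(t-s)$ on $[t-s,t]$. Therefore, by stationarity and Lemma~\ref{lem:res}(b),
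\begin{align}
\beta\le\int_0^\infty e^{-s}\sum_{y,z}w_y(z)\Prob_z(T_y>s)\dd s=\sum_x\pi_x\big(1-(\bm G^3\phi_{f(x)})(x)\big)\le3\Psi. \label{eq:beta}
\end{align}

\emph{The policy.} Let $\theta=3\sqrt k$. The sensor starts a transmission whenever the channel is idle, $X(t)\ne\hat X(t)$, and
\begin{align}
X(t)=Y(t)\qquad\text{or}\qquad\AoII(t)\ge\theta.
\end{align}
All parameters of this policy are obtained from $\bm\pi$, $\bm G$, $\bm G^2$ and $\bm G^3$.

\emph{Counting receptions.} Call a reception \emph{anchored} if $X=Y$ at some instant of its transmission, and let $u$ be the rate of anchored receptions. Take such instants $t_1<t_2$ for two successive anchored receptions, and suppose that $Y$ does not jump in $(t_1,t_2]$. The first reception then sets $\hat X=Y$. The next transmission, which starts no later than $t_2$, can only be triggered by the threshold. So a gap reaches length $\theta$ in $(t_1,t_2]$. Each such gap contributes at least $\theta-1\ge2$ to $\int(1-e^{-B})\dd t$. Hence
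\begin{align}
u\le S+\beta/2\le3.5\Psi. \label{eq:u}
\end{align}
Let $n$ be the rate at which $\AoII$ reaches $\theta$, and let $M$ be the mean of $\min(\AoII,\theta)$ over time. Then $n\theta^2/2\le M$. A reception that is not anchored ends an out-of-sync interval of length at least $\theta$, so $R\le k(u+n)$. The channel is always busy while $\AoII\ge\theta$, so each such period ends by the next point of $\Pi$. This gives $A\le M+n/\mu^2$. Consequently,
\begin{align}
A+cR\le M+(k+1)n+ku\le\tfrac{13}9M+3.5k\Psi. \label{eq:JM}
\end{align}

\emph{Bounding $M$.} The AoII is zero when $X=Y=\hat X$. The remaining time splits into three parts.

First, let $p$ be the fraction of time with $X=Y\ne\hat X$. The channel is busy at these times, and a reception at such a time is anchored. Hence $\mu p\le u$, and these times contribute at most $\theta p\le\theta u$ to $M$.

Second, call a gap \emph{clean} if $X=Y=\hat X$ just before it starts. On a clean gap $\AoII\le B$. Since $1-e^{-B}\ge B/(1+B)$, we have there
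\begin{align*}
\min(\AoII,\theta)\le(\theta+1)(1-e^{-B})\le(3k+1)(1-e^{-B}).
\end{align*}

Third, any other gap that starts after time zero does so at a jump of $Y$, or at a jump of $X$ made while $X=Y\ne\hat X$. Such gaps occur at rate at most $S+\kappa\mu p\le S+\kappa u$. On them we use
\begin{align*}
\min(\AoII,\theta)\le\theta\big(1-e^{-\sqrt kB}\big)+\theta e^{-\sqrt kB}\le3k(1-e^{-B})+\theta e^{-\sqrt kB}.
\end{align*}
The last term integrates to at most $\theta/\sqrt k=3$ over one gap.

Adding the three parts and using \eqref{eq:S}, \eqref{eq:beta} and \eqref{eq:u}, we obtain
\begin{align*}
M\le(3k+1)\beta+3(S+\kappa u)+3\sqrt k\,u\le\big(19.5k+10.5\sqrt k-1.5\big)\Psi\le28.5k\Psi.
\end{align*}
Then \eqref{eq:JM} gives $A+cR\le45k\Psi$.
\end{proof}

Theorem~\ref{thm:push} also describes the problem with a sampling budget. The function $A_{\push}$ is finite and nonincreasing. It is convex because the sensor can randomize between policies at time zero. Hence $A_{\push}(R)=\sup_{c\ge0}\{J_{\push}(c)-cR\}$ for $R>0$. With $\Lambda(R)=\sup_{c\ge0}\{\Psi(\lambda_c)-cR\}$, this gives
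\begin{align}
\tfrac23\,\Lambda\big(\tfrac32R\big)\le A_{\push}(R)\le45k\,\Lambda\Big(\frac R{45k}\Big),\qquad R>0.
\end{align}

\subsection{Pull-Based Sampling}

We first analyze the state-dependent Poisson requests of \cite{source}, combined with a look-up table $g$. After receiving the sample $x$, the monitor sets its estimate to $g(x)$ and sends requests at rate $\lambda_x$ until the next reception. Let $r_x$ be the rate at which the value $x$ is received. It does not depend on $g$.

\begin{lemma}\label{lem:pull}
For any rates $\lambda_x\in(0,\mu]$,
\begin{align}
r_x\le\pi_x\max_z\lambda_z,\qquad\sum_xr_x\le\sum_x\pi_x\lambda_x. \label{eq:rates}
\end{align}
Moreover, there is a table $g$ for which $A\le C_\kappa\sum_xr_x\,\psi_{\lambda_x}(x)/\lambda_x$.
\end{lemma}

\begin{proof}
\emph{Reception rates.} Let $Z(t)$ be the last received sample. Together with $X(t)$ and the channel status, it forms a finite irreducible CTMC. In steady state,
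\begin{align}
(\mu+\sigma_x)\,\Prob(Z=z,X=x,\text{busy})=\lambda_z\,\Prob(Z=z,X=x,\text{idle}). \label{eq:bal}
\end{align}
So the rate $r_{zx}$ at which $x$ is received while $Z=z$ is at most $\lambda_z\Prob(Z=z,X=x)$. This proves the first bound. Since $\sum_zr_{zx}=\sum_zr_{xz}=r_x$, we also have
\begin{align*}
\sum_x\pi_x\lambda_x\ge\sum_{z,x}r_{zx}\frac{\lambda_x}{\lambda_z}\ge\sum_{z,x}r_{zx}\big(1+\log\lambda_x-\log\lambda_z\big)=\sum_xr_x.
\end{align*}

\emph{The table.} A \emph{cycle} is the interval between two successive receptions, where time zero counts as a reception. Consider a cycle of length $D$ that starts with the sample $x$, and put $H=1/\lambda_x$. From any instant of the cycle, the expected remaining busy time is $1/\mu\le H$. The expected number of remaining idle periods is at most $k$, and each has mean $H$. So Lemma~\ref{lem:hor} applies with $K=k+1$. If $y$ minimizes $v_{\lambda_x}(x,\cdot)$, then
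\begin{align}
\E_x\int_0^Da_y(t)\dd t\le224K^3\,\E_x\int_0^Ha_y(t)\dd t\le224eK^3\,\frac{\psi_{\lambda_x}(x)}{\lambda_x}. \label{eq:cycle}
\end{align}
Set $g(x)=y$ if $\Prob_x(T_y>D)\le1/2$, and $g(x)=x$ otherwise. The cycle lasts at least until the first request, so $\Prob_x(D\le H/4)\le1/4$. In the second case, therefore, $\Prob_x(T_y>D>H/4)\ge1/4$, and the left side of \eqref{eq:cycle} is at least $H^2/128$. On the other hand, $\E_x\int_0^Da_x(t)\dd t\le\E_x[D^2]/2\le K^2H^2$. In both cases,
\begin{align}
\Prob_x(T_{g(x)}>D)\le\frac12,\qquad\E_x\int_0^Da_{g(x)}(t)\dd t\le C_\kappa\frac{\psi_{\lambda_x}(x)}{\lambda_x}. \label{eq:table}
\end{align}

\emph{Age carried between cycles.} A reception does not reset the AoII when $g(x)\ne x$. Let $b_j$ be the AoII at the start of cycle $j$, with $b_0=0$. Within this cycle, measure time from its start, let $y$ be the estimate, and put $F_j=\int_0^Da_y(t)\dd t$. Both $\min(T_y,D)^2$ and $a_y(D)^2$ are at most $2F_j$. The AoII area of the cycle is at most
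\begin{align*}
F_j+b_j\min(T_y,D)\le2F_j+b_j^2/2.
\end{align*}
Also $b_{j+1}\le a_y(D)+b_j\mathbf 1\{T_y>D\}$, so $b_{j+1}^2\le6F_j+\frac32b_j^2\mathbf 1\{T_y>D\}$. Sum over the cycles that start by time $L$, and take expectations using \eqref{eq:table}. This gives $\E\sum b_j^2\le6\,\E\sum F_j+\frac34\E\sum b_j^2$. These sums are finite since $b_j\le L$, so $\E\sum b_j^2\le24\,\E\sum F_j$. The total expected area is thus at most $14\,\E\sum F_j$, and \eqref{eq:table} completes the proof.
\end{proof}

\begin{theorem}\label{thm:dual}
In the model of Section~\ref{sec:model}, for every finite irreducible CTMC and every $0<\lambda\le\mu$,
\begin{align}
\tfrac14\Psi(\lambda)\le A_{\pull}(\lambda)\le C_\kappa\Psi(\lambda).
\end{align}
Consequently, $A_{\pull}(\lambda)\asymp\inf_{R\ge0}\{A_{\push}(R)+R/\lambda^2\}$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:pull} with $\lambda_x=\lambda$. For the lower bound, consider an idle period that starts in state $x$ with estimate $y$. Its length $\zeta\sim\mathrm{Exp}(\lambda)$ is independent of the source. Parts (a) and (b) of Lemma~\ref{lem:res} give $\bm G\delta=1-\bm G^2\phi\le2\delta$. Therefore
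\begin{align*}
\E_x\int_0^\zeta\psi_\lambda(X(t))\dd t\le\frac1\lambda\sum_zG_{xz}v_\lambda(z,y)\le\frac2\lambda v_\lambda(x,y)=2\,\E_x\int_0^\zeta a_y(t)\dd t.
\end{align*}
The AoII is at least $a_y$ on this period. Summing over idle periods gives $\sum_x\psi_\lambda(x)\Prob(X=x,\text{idle})\le2A$. By \eqref{eq:bal} and $\lambda\le\mu$, we have $\Prob(X=x,\text{idle})\ge\pi_x/2$, which proves the lower bound. The last claim follows from Theorem~\ref{thm:push} with $c=\lambda^{-2}$.
\end{proof}

We now allow arbitrary request times. The function $\psi_\lambda(x)/\lambda=\min_y\int_0^\infty e^{-\lambda t}\E_x[a_y(t)]\dd t$ is continuous in $\lambda$, and decreases strictly from $\infty$ to $0$. For $c>0$, the equation
\begin{align}
\psi_\lambda(x)=c\lambda \label{eq:root}
\end{align}
therefore has a unique positive root. Let $\rho_x$ be the smaller of this root and $\mu$. These rates can be found by bisection, separately for each state.

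\begin{theorem}\label{thm:pull}
Let $c>0$ and $\Gamma(c)=\Psi(\mu)+c\sum_x\pi_x\rho_x$. There is an absolute constant $C$ such that, in the model of Section~\ref{sec:model} and for every finite irreducible CTMC,
\begin{align}
\Gamma(c)/C\le J_{\pull}(c)\le C_\kappa\Gamma(c).
\end{align}
The upper bound is attained by the policy of Lemma~\ref{lem:pull} with $\lambda_x=\rho_x$.
\end{theorem}

\begin{proof}
Either $\rho_x$ solves \eqref{eq:root} or $\rho_x=\mu$. In both cases $\psi_{\rho_x}(x)/\rho_x\le c+\psi_\mu(x)/\mu$. By Lemma~\ref{lem:pull}, the stated policy has $A\le C_\kappa\Gamma(c)$ and $cR\le kc\sum_xr_x\le k\Gamma(c)$.

For the lower bound, we first note that for all states $z,y$ and all $\lambda>0$,
\begin{align}
c\rho_z\le c\lambda+\tilde v_\lambda(z,y). \label{eq:rho}
\end{align}
This is clear if $\rho_z\le\lambda$. Otherwise, $c\rho_z\le\psi_{\rho_z}(z)\le v_{\rho_z}(z,y)\le\tilde v_\lambda(z,y)$ by Lemma~\ref{lem:res}(d).

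Take any pull policy and condition on its private randomness. The monitor observes nothing during an idle period. Hence the length $H$ of that period, truncated at the horizon $L$, is determined by the history of the system at its start. Let $x$ and $y$ be the state and the estimate at that time. If $H>0$, apply \eqref{eq:rho} and Lemma~\ref{lem:res}(d) with $\lambda=1/H$, and then Lemma~\ref{lem:hor} with $D=\zeta$ and $K=1$. This gives
\begin{align*}
\E_x\int_0^Hc\rho_{X(t)}\dd t\le c+eH\sum_zG_{xz}\tilde v_\lambda(z,y)\le c+3eHv_\lambda(x,y)\le c+672e\,\E_x\int_0^Ha_y(t)\dd t.
\end{align*}
Every idle period except the last ends with a sample. On busy periods we use $c\rho_{X(t)}\le c\mu$, and note that $\mu$ times the expected busy time is the expected number of receptions. Summing over all periods and using $X(t)\sim\bm\pi$, we obtain
\begin{align*}
c\sum_x\pi_x\rho_x\le2cR+672eA.
\end{align*}
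Together with $\Psi(\mu)\le A$ from Lemma~\ref{lem:conv}, this proves the claim with $C=672e+1$.
\end{proof}

The duality bounds the loss that results from leaving the sampling decisions to the monitor.

\begin{corollary}\label{cor:cube}
In the model of Section~\ref{sec:model}, for every finite irreducible CTMC and every $c>0$,
\begin{align}
\frac{J_{\push}(c)}{68(1+\kappa)}\le J_{\pull}(c)\le C_\kappa\Big(J_{\push}(c)+\big(c\,J_{\push}(c)\big)^{1/3}\Big).
\end{align}
\end{corollary}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:push}. For the second, write $J=J_{\push}(c)>0$ and take $\lambda=\min\{\mu,(J/c^2)^{1/3}\}$. By Theorem~\ref{thm:dual}, $J_{\pull}(c)\le C_\kappa\Psi(\lambda)+c\lambda$, and $c\lambda\le(cJ)^{1/3}$. Now apply Lemma~\ref{lem:conv} to push policies whose cost tends to $J$. If $\lambda=\mu$, it gives $\Psi(\lambda)\le J$. Otherwise it gives $\Psi(\lambda)\le J+3J/(2c\lambda^2)=J+\frac32(cJ)^{1/3}$.
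\end{proof}

\section{Examples}

\emph{Symmetric sources.} Suppose that the permutations preserving $\bm Q$ act transitively on the states. Let $\gamma_1,\dots,\gamma_N$ be the eigenvalues of $-\bm Q$, with multiplicity. Then $v_\lambda(y,y)$ is the same for all $y$. By Lemma~\ref{lem:res}(a), it equals
\begin{align}
\bar v(\lambda)=\frac1\lambda\Big(1-\frac{\operatorname{tr}\bm G^2}{\operatorname{tr}\bm G}\Big)=\frac{\sum_j\gamma_j/(\lambda+\gamma_j)^2}{\sum_j\lambda/(\lambda+\gamma_j)}. \label{eq:spec}
\end{align}
Lemma~\ref{lem:res}(b) gives $\bar v(\lambda)/2\le\psi_\lambda(x)\le\bar v(\lambda)$. Thus the spectrum determines both optima up to constants depending on $\kappa$. We may also take $y=x$ in \eqref{eq:cycle}, at the cost of a factor of two. For these sources, all our results therefore hold with the last-sample estimator of \cite{source}.

\emph{The exponent $1/3$ is sharp.} Take $c=\mu=1$ and a binary source that flips at rate $\epsilon\to0$. Then \eqref{eq:spec} becomes
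\begin{align}
\bar v(\lambda)=\frac{\epsilon}{(\lambda+\epsilon)(\lambda+2\epsilon)}. \label{eq:binary}
\end{align}
Hence $\Psi(1)\asymp\epsilon$ and $\rho_x\asymp\epsilon^{1/3}$. Theorems~\ref{thm:push} and~\ref{thm:pull} give $J_{\push}(1)\asymp\epsilon$ and $J_{\pull}(1)\asymp\epsilon^{1/3}$.

\emph{The factor $1+\kappa$ in Theorem~\ref{thm:push} is necessary.} Fix $\kappa\ge1$ and $\mu=1$. Let the source consist of two independent bits with flip rates $\epsilon$ and $\kappa-\epsilon$. Take $c=1/(k\epsilon^2)$ and let $\epsilon\to0$. For $\lambda$ of order $\epsilon$, \eqref{eq:spec} is asymptotic to \eqref{eq:binary}. Every transmission succeeds with probability exactly $1/k$, so $r=R/k$. Lemma~\ref{lem:conv} with $\lambda=\epsilon$ then gives $J_{\push}(c)\ge\frac23\Psi(\epsilon)\ge(1-o(1))/(18\epsilon)$. On the other hand, $\Psi(\lambda_c)\le\bar v(\sqrt k\epsilon)\le(1+o(1))/(k\epsilon)$. So $J_{\push}(c)/\Psi(\lambda_c)\ge k/18-o(1)$.

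\emph{The look-up table is necessary in Theorem~\ref{thm:dual}.} Consider a star with center $0$ and $N-1$ leaves $j$, where $q_{0j}=1/(N-1)$ and $q_{j0}=\mu=1$. A sensor that delivers the value $0$ once and then stays silent has $A=1/2$ and $R=0$. Now let a monitor pull at rate $\lambda\le1$ and display its last sample. By \eqref{eq:bal}, it receives leaves at total rate $\lambda/(2\lambda+4)\ge\lambda/6$. As $N\to\infty$, the probability that the source leaves a received leaf and returns to it before the next request tends to zero. The expected area until that request tends to $1/((1+\lambda)\lambda^2)\ge1/(2\lambda^2)$. Hence $\liminf_NA\ge1/(12\lambda)$, which is unbounded as $\lambda\to0$, although $J_{\push}(\lambda^{-2})\le1/2$.

\emph{The Markov property is necessary.} Let $X(t)$ alternate between $\lfloor t\rfloor$ and $\lfloor t\rfloor+1$ with a negligible period, and let the channel have no delay. A monitor that sets its estimate to $\lfloor t\rfloor+1$ at a reception at time $t$ has negligible AoII for at least one time unit. Poisson pulling thus achieves an AoII of at most $e^{-\lambda}/\lambda$, up to a negligible term. However, each value is visited only within an interval of length two. Under any policy, every window of length four therefore contains a reception or has AoII area at least one. Hence $A+R/\lambda^2\ge1/(4\lambda^2)$ for $\lambda\ge1$, and the duality fails as $\lambda\to\infty$.

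\section{Conclusions and Future Work}

For a known finite irreducible CTMC whose jump rates are at most a constant multiple of the channel rate, one resolvent expression determines the optimum AoII plus sampling cost of both architectures up to constant factors. This holds for estimates that change only at receptions, with a free choice of estimate for the pulling monitor. The AoII of Poisson pulling is, up to such factors, the Legendre transform of the optimum push trade-off, and the loss from pulling obeys a cube-root law.

The constants are not optimized, and those for the pull model are large. Finding their best values is open. So is a formula that stays accurate as $\kappa\to\infty$, and a formula for the best pull policy that must display its last sample when the source is not symmetric. Delayed requests and non-exponential service times are also not covered.

\end{document}
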